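# POLYNOMIAL CONVERGENCE OF UNCORRECTED RANDOM BOUNCING OVER CONVEX SURFACES

Claude

*Autonomous unpublished manuscript*

Smith observed that his random directions algorithm loses its symmetry on the surface of a polytope unless it is corrected. We ask what this loss costs. On the surface of a convex body in $\mathbb R^n$, $n\ge3$, the uncorrected algorithm preserves the electrostatic equilibrium distribution, as is classical. We prove that this distribution gives every part of the surface at least $1/(700n^2)$ of its uniform share, whatever the shape of the body. If the body has diameter $D$ and the algorithm starts at the center of an inscribed ball of radius $r$, it comes within $\varepsilon$ of this distribution in total variation after $O\big(n^2(D/r)^2\log(nD/r\varepsilon)\big)$ iterations. For $n\ge4$ the order $n^2(D/r)^2$ cannot be improved in general.

**Key Words:** Monte Carlo, random directions, convex surface, equilibrium distribution, Neumann–Poincaré operator.

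## 1. INTRODUCTION

Let $S$ be the surface of a convex body $K\subset\mathbb R^n$. From a point of $S$, draw a line in a uniformly random direction, and choose at random one of the two points where it meets $S$. This is Smith's [19] Random Directions Algorithm applied to a surface. Smith noted that its transition density is not symmetric, and he restored symmetry by making it stall according to the angles at which the line meets the facets. Suppose that the correction is left out. How badly can a part of the surface be neglected, and how many iterations does convergence take?

The uncorrected algorithm needs no surface normals, and Smith proposed bouncing as a search procedure, for which an unneglected surface matters more than exact uniformity. It is also the probabilistic form of Neumann's and Robin's iterations in potential theory.

Throughout, $n\ge3$, and $K$ has diameter $D$ and contains a ball of radius $r$. No smoothness is assumed. Let $\lambda$ be the uniform distribution on $S$, let $\eta$ be the limit distribution, and let $\kappa$ be the Poincaré constant of $K$. We prove the following.

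1. $\eta\ge\lambda/(700n^2)$ (Theorem 1).
2. Under $\eta$, weighting each chord by its squared length yields points exactly uniform in the solid body $K$ (Theorem 2).
3. The spectral gap in the energy norm is at least $r^2/(41n^2\kappa)$ (Theorem 3).
4. From an interior point at distance $\rho$ from $S$, total variation error $\varepsilon$ is reached in $O\big((D/r)^2[n^2\log(nD/r\varepsilon)+n\log(D/\rho)]\big)$ iterations (Theorem 4).

For $n\ge4$, examples show that the third bound is sharp up to a constant and that the factor $n^2(D/r)^2$ in the fourth is needed.

## 2. BACKGROUND

Corrected bouncing was developed into the shake-and-bake algorithms of Boender et al. [4]. Dieker and Vempala [7] proved polynomial convergence for the cosine-law version under a curvature bound, which excludes polytopes. For Smith's algorithm in the interior of $K$, Kook and Vempala [11] proved a gap of order $r^2/(n^2\kappa)$. From a single starting point, Banerjee et al. [2], refining Lovász and Vempala [13], give $n^3(D/r)^2$ iterations up to logarithms. These arguments concern reversible chains with a uniform target.

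The uncorrected chain is the "walk on the boundary" of Sabelfeld and Simonov [17]. Mascagni and Simonov [14] used its convergence to the equilibrium distribution to compute capacities in three dimensions. That distribution is uniform only when $K$ is a ball (Mendez and Reichel [15]). The symmetry of the underlying operator in the energy inner product goes back to Poincaré and Plemelj (see [10]). It gives geometric convergence on each fixed Lipschitz surface, at an unspecified rate (Steinbach and Wendland [20], Costabel [5]). We know of no earlier rate polynomial in the dimension, and of no earlier lower bound on $\eta/\lambda$ independent of the shape.

We borrow two ideas. Ahlfors [1] bounded the planar eigenvalues by reflecting in the boundary. Using a logarithmic Sobolev inequality to shorten the initial phase of a chain is familiar from Diaconis and Saloff-Coste [6].

We now fix notation and state the facts used. Take $B(0,r)\subset K$ and put $M=nD/r$. Write $V$ for the volume of $K$, $\sigma$ for surface measure, $A=\sigma(S)$, $\nu$ for the outer normal, and $\omega$ for the area of the unit sphere. The norm of $L^2(K)$ is $\|\cdot\|_K$.

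**(F1) Energy** [12]. The potential of a measure $\mu$ on $K$ is
$$U^\mu(y)=\frac1{(n-2)\omega}\int|y-x|^{2-n}\mu(dx).$$
Let $\mathcal H$ be the completion of $C_c^\infty(\mathbb R^n)$ in the norm $\|\nabla\varphi\|_2$. A positive $\mu$ has finite energy exactly when $\varphi\mapsto\int\varphi\,d\mu$ is bounded in this norm. In that case $U^\mu\in\mathcal H$ and $\int\varphi\,d\mu=\int\nabla\varphi\cdot\nabla U^\mu$. Differences of such measures form a space $\mathcal M$ with inner product and norm
$$(\mu,\mu')=\int U^\mu d\mu'=\int_{\mathbb R^n}\nabla U^\mu\cdot\nabla U^{\mu'},\qquad\|\mu\|^2=(\mu,\mu).$$

**(F2) Equilibrium** [12]. There is a unique probability measure $\eta$ on $S$ whose potential is constant on $K$. The constant is $1/C$, where the capacity $C$ is the infimum of $\int|\nabla\varphi|^2$ over compactly supported Lipschitz $\varphi\ge1$ on $K$. The function $CU^\eta(x)$ is the probability that Brownian motion from $x$ hits $K$.

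**(F3) Smooth bodies.** If $S$ is smooth, then $C\eta=f\sigma$, where $f$ is the outer normal derivative of $1-CU^\eta$. Poincaré's formula states that $\int f^2\,(y\cdot\nu)\,d\sigma=(n-2)C$ (see Jerison [8]). Every $K$ is a Hausdorff limit of smooth convex bodies containing it. Along such a sequence $\lambda$ converges weakly [18]. So does $\eta$, because the hitting probabilities converge uniformly by comparison with dilates of $K$.

**(F4) Functional inequalities.** The constant $\kappa$ is the least one with $\|u-\bar u\|_K^2\le\kappa\|\nabla u\|_K^2$, where $\bar u$ is the mean of $u$ on $K$. It satisfies $\kappa\le D^2/\pi^2$ [16] and $D\le2(n+1)\sqrt\kappa$ (from [9, Theorem 4.1]). There is also an absolute constant $c_0$, which we take to be at least 4, such that [3]
$$\int_Ku^2\log\frac{Vu^2}{\|u\|_K^2}\le c_0D^2\|\nabla u\|_K^2\qquad(u\in H^1(K)).$$

## 3. THE BOUNCING ALGORITHM AND ITS ASYMPTOTIC PROPERTIES

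It is convenient to use rays, so that the starting point may be interior.

**Bouncing Algorithm**

1) Choose $X_0\in K$ and set $m=0$.

2) Draw $\theta_m$ uniformly from the unit sphere and find $\ell_m=\max\{s\ge0:X_m+s\theta_m\in K\}$.

3) Set $X_{m+1}=X_m+\ell_m\theta_m$, increase $m$ by one, and return to 2.

Let $P$ be the transition kernel and $\mu_m$ the distribution of $X_m$. The moves of positive length from $x$ have the solid angle density
$$k(x,y)=\frac{(y-x)\cdot\nu(y)}{\omega|y-x|^n}$$
with respect to $\sigma$. Call $x\in S$ *regular* if it has a unique supporting hyperplane, as $\sigma$-almost every point does. At a regular point, half of the directions leave the chain where it is and the other half carry it across $K$. This is exactly Smith's uncorrected algorithm.

Although $k$ is not symmetric, $P$ has a symmetry of another kind. Put $J(\mu)=\|\nabla U^\mu\|_K^2$.

**Lemma 1:** *For every finite positive measure $\mu$ on $K$,*
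$$\|\mu P\|^2\le\int_{K^c}|\nabla U^\mu|^2.\tag{1}$$
*The operator $P$ maps $\mathcal M$ into itself and is symmetric there, with $0\le(\mu P,\mu)=\|\mu\|^2-J(\mu)$. Moreover $\eta P=\eta$.*

**Proof:** The gradient of the potential of a unit mass at $x$, evaluated at $x+s\theta$, is $-\theta/(\omega s^{n-1})$. By convexity, the part of this ray outside $K$ is $\{s>\ell\}$, where $\ell$ is the length found in step 2. For $\varphi\in C_c^\infty$, polar coordinates therefore give
$$\int_{K^c}\nabla U^{\delta_x}\cdot\nabla\varphi=-\frac1\omega\int d\theta\int_\ell^\infty\partial_s\varphi(x+s\theta)\,ds=P\varphi(x).$$
Integrating against $\mu$, we get
$$\int\varphi\,d(\mu P)=\int_{K^c}\nabla U^\mu\cdot\nabla\varphi.$$
With (F1) this gives (1). Letting $\varphi\to U^{\mu'}$ in $\mathcal H$ gives $(\mu P,\mu')=\int_{K^c}\nabla U^\mu\cdot\nabla U^{\mu'}$ on $\mathcal M$, which proves the second assertion. Finally, $\nabla U^\eta$ vanishes inside $K$, so the last display gives $\eta P=\eta$. ∎

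Thus each iteration replaces a charge distribution by the flux of its field through $S$.

**Lemma 2:**

a) *$\sigma(S\cap B(x,s))\le\omega s^{n-1}$ for all $x$ and $s$.*

b) *$\int_KU^\mu\le D^2/2$ for every probability measure $\mu$ on $K$. In particular, $V/C\le D^2/2$.*

c) *$\eta$ has a density with respect to $\lambda$, and $\int(d\eta/d\lambda)^2d\lambda\le2M$.*

**Proof:** Part a) is the monotonicity of surface area, applied to $K\cap B(x,s)\subset B(x,s)$.

For b), polar coordinates give $\int_KU^{\delta_x}\le(n-2)^{-1}\int_0^Ds\,ds\le D^2/2$. The particular case is $\mu=\eta$.

For c), part a) gives $U^\sigma\le(n-1)D/(n-2)\le2D$ on $K$. Hence $A/C=\int U^\eta d\sigma=\int U^\sigma d\eta\le2D$. If $S$ is smooth, Poincaré's formula and $y\cdot\nu\ge r$ give
$$\int(d\eta/d\lambda)^2d\lambda=\frac A{C^2}\int f^2d\sigma\le\frac{(n-2)A}{rC}\le2M.$$
The resulting inequality $(\int\varphi\,d\eta)^2\le2M\int\varphi^2d\lambda$, for continuous $\varphi$, passes to the limit by (F3). ∎

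The next bound does not involve $D/r$.

**Theorem 1:** *For every convex body in $\mathbb R^n$, $n\ge3$, and every measurable $B\subseteq S$,*
$$\eta(B)\ge\frac{\lambda(B)}{700n^2}.$$

**Proof:** By (F3) we may suppose that $S$ is smooth. By John's theorem we may choose coordinates, for this proof only, in which $E\subset K\subset nE$. Here $E$ is a centered ellipsoid with semi-axes $a_1\le\dots\le a_n$ along the coordinate axes. Put $L=\log(1+a_3/a_2)$. We bound $C$ from above and $f$ from below.

*The capacity.* Let $I_j$ be the segment $[-1,1]$ on the $j$th axis. Let $K_1,K_2,K_{12}$ be the projections of $K$ along the first axis, the second axis, and both. Write $|K_1|,|K_{12}|$ for volumes and $A_1,A_2,A_{12}$ for surface areas, each in its own dimension. (When $n=3$, $A_{12}=2$.)

For $s\le a_3/n$ we have $B(0,s)\subset sI_1+sI_2+K/n$. Hence $K+B(0,s)\subset(1+1/n)(K+sI_1+sI_2)$, and the surface area $A(s)$ of $K+B(0,s)$ satisfies
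$$A(s)\le e\,[A+2s(A_1+A_2)+4s^2A_{12}].$$
We estimate the three coefficients, using $|K_1|\le A/2$.

- $K_1$ contains a ball of radius $a_2$. Hence $A_1\le n|K_1|/a_2\le nA/(2a_2)$.
- $K+(a_2/n)I_2\subset(1+1/n)K$. Comparing areas gives $2(a_2/n)A_2\le(e-1)A$, so $A_2\le nA/a_2$.
- The same inclusion holds for $K_1$, and comparing volumes gives $|K_{12}|\le n|K_1|/a_2$. Since $K_{12}$ contains a ball of radius $a_3$, we get $A_{12}\le n|K_{12}|/a_3\le n^2A/(2a_2a_3)$.

Therefore $A(s)\le5eA(1+ns/a_2)$ for $s\le a_3/n$. In (F2), take the best test function that depends only on the distance to $K$. This gives
$$C\le\Big(\int_0^{a_3/n}\frac{ds}{A(s)}\Big)^{-1}\le\frac{5enA}{a_2L}.\tag{2}$$

*The density.* Put $b=na_2$ and $b'=na_3$. Then $K$ lies in the set $Z=\{y_1^2+y_2^2\le b^2,\ |y_3|\le b'\}$.

Start a Brownian motion at a point whose first two coordinates have norm at least $2b$. That norm reaches $4b'$ before $b$ with probability at least $\log2/\log(4b'/b)\ge\log2/(2L)$. The first three coordinates then avoid the ball of radius $\sqrt2\,b'$ forever with probability at least $1-\sqrt2/4>1/2$. So the motion never meets $Z$ with probability at least $\log2/(4L)$.

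Now fix $y\in S$ and start the motion at $y+\epsilon\nu(y)$. Up to time $4b^2$, it avoids the supporting hyperplane at $y$ with probability $(1+o(1))\,\epsilon/(b\sqrt{2\pi})$ as $\epsilon\to0$. The plane of the first two axes contains a unit vector orthogonal to $\nu(y)$. The component of the motion along that vector is independent of the normal component. At time $4b^2$ it is a normal variable of standard deviation $2b$, so its absolute value is at least $2b$ with probability exceeding $0.3$.

The Markov property and (F2) now give
$$f(y)\ge\frac1{b\sqrt{2\pi}}\cdot0.3\cdot\frac{\log2}{4L}\ge\frac1{50na_2L}.$$
Together with (2), this yields $d\eta/d\lambda=Af/C\ge1/(250en^2)\ge1/(700n^2)$. ∎

Theorem 1 says that, in the long run, no facet of any polytope is neglected by more than a factor of order $n^2$.

Some dependence on $n$ is unavoidable. On a centered ellipsoid, $\eta$ has density $y\cdot\nu/(nV)$ with respect to $\sigma$. If the semi-axes are $(a,1,\dots,1)$ and $a\to0$, then $d\eta/d\lambda$ at the pole tends to a value asymptotic to $\sqrt{2/(\pi n)}$. The best exponent in Theorem 1 thus lies between $1/2$ and $2$. We have not determined it.

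The constancy of the potential, which Mascagni and Simonov [14] use to estimate $C$, also gives exact uniformity in the solid body. Let $Y_m=X_m+\sqrt{W_m}\,\ell_m\theta_m$, where the $W_m$ are independent and uniform on $[0,1]$.

**Theorem 2:** *If $X_0$ has distribution $\eta$, then for every bounded measurable $F$ on $K$,*
$$\frac{\mathbb E[\ell_0^2F(Y_0)]}{\mathbb E[\ell_0^2]}=\frac1V\int_KF,\qquad\mathbb E[\ell_0^2]=\frac{2(n-2)V}C.$$

**Proof:** Averaging over $W_0$ and then using polar coordinates about $X_0$,
$$\mathbb E[\ell_0^2F(Y_0)]=2\,\mathbb E\int_0^{\ell_0}F(X_0+s\theta_0)\,s\,ds=2(n-2)\int_KF\,U^\eta=\frac{2(n-2)}C\int_KF.$$
Taking $F=1$ gives the second formula, and division gives the first. ∎

## 4. CONVERGENCE RATES FOR THE BOUNCING ALGORITHM

By Lemma 1, convergence is fast if a fair part of the energy of every field lies inside $K$. We show this by extending functions from $K$ at small cost.

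**Lemma 3:** *For $\mu\in\mathcal M$ and Lipschitz $u$ on $K$,*
$$\Big|\int u\,d\mu\Big|\le\|\mu\|\Big(\frac{2D}r\|\nabla u\|_K+\frac nr\|u\|_K\Big).\tag{3}$$
*Consequently $C\le n^2V/r^2$. Moreover, for any constant $t$ with $t\mu(K)=0$,*
$$\|\mu\|\le\frac{2D}r\sqrt{J(\mu)}+\frac nr\|U^\mu-t\|_K.\tag{4}$$

**Proof:** Let $g(y)=\inf\{s>0:y\in sK\}$. Its gradient is homogeneous of degree zero, and $|\nabla g|\le1/r$ almost everywhere. Define $v=u$ on $K$, and outside $K$ put
$$v(y)=g(y)^{1-n}u(z),\qquad z=y/g(y)^2.$$
Then $v$ is Lipschitz, with $v=O(|y|^{1-n})$ and $\nabla v=O(|y|^{-n})$. Cutting off and mollifying $v$ in (F1) gives $|\int u\,d\mu|\le\|\mu\|\,\|\nabla v\|_2$.

We have $g(z)=1/g(y)$ and $dy=g(z)^{-2n}dz$. Differentiation gives
$$\nabla v(y)=g^n\big[g\nabla u-(2z\cdot\nabla u+(n-1)u)\nabla g\big],$$
with the right side evaluated at $z$. Hence $\int_{K^c}|\nabla v|^2$ is the integral over $K$ of the squared bracket. On $K$ we have $g\le1$ and $|z|\le D-r$, so
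$$\|\nabla v\|_{L^2(K^c)}\le\Big(\frac{2D}r-1\Big)\|\nabla u\|_K+\frac nr\|u\|_K.$$
Adding $\|\nabla u\|_K$ proves (3).

The bound on $C$ is the case $u=1$, $\mu=\eta$, since $\|\eta\|^2=1/C$.

For (4), apply (3) to $u=\varphi-t$, and let $\varphi\in C_c^\infty$ tend to $U^\mu$ in $\mathcal H$. The left side tends to $\|\mu\|^2$. By Sobolev's inequality, $\varphi\to U^\mu$ in $H^1(K)$ as well. ∎

Define the spectral gap $\gamma$ as the infimum of $J(\mu)/\|\mu\|^2$ over nonzero $\mu\in\mathcal M$ of total mass zero. Define the *energy distance* $q_m=\sqrt C\,\|\mu_m-\eta\|$. Since $(\mu_m,\eta)=1/C$, we have $1+q_m^2=C\|\mu_m\|^2$.

**Theorem 3:** *For every convex body in $\mathbb R^n$, $n\ge3$, we have $\gamma\ge1/\tau$, where*
$$\tau=\frac{(2D+n\sqrt\kappa)^2}{r^2}\le\min\Big\{\frac{41n^2\kappa}{r^2},\ M^2\Big\}.$$
*Whenever $q_m$ is finite, $q_{m+1}\le(1-1/\tau)\,q_m$.*

**Proof:** For $\mu$ of mass zero, take $t$ in (4) to be the mean of $U^\mu$ on $K$. The Poincaré inequality gives $\|\mu\|^2\le\tau J(\mu)$.

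The measures of mass zero form a subspace invariant under $P$. On it, by Lemma 1, $P$ is symmetric and $0\le(\mu P,\mu)\le(1-1/\tau)\|\mu\|^2$. Its norm there is therefore at most $1-1/\tau$. The two bounds on $\tau$ follow from (F4) and $n\ge3$. ∎

For $n\ge4$ this is sharp at every eccentricity. Let $K$ be the ellipsoid with semi-axes $(R,1,\dots,1)$, $R\ge1$, and let $\mu=\nu_1\sigma$. The classical formula for the potential of a solid ellipsoid gives $U^\mu=Ny_1$ on $K$, where
$$N=\frac R2\int_0^\infty\frac{ds}{(R^2+s)^{3/2}(1+s)^{(n-1)/2}}\le\frac1{(n-3)R^2}.$$
Thus $\|\mu\|^2=NV$ and $J(\mu)=N^2V$, so $\gamma\le N$. The unit ball has Poincaré constant $O(1/n)$, so here $\kappa=O(R^2/n)$. With $r=1$, it follows that $\gamma=O(r^2/(n^2\kappa))$.

Energy distance is a weak measure of error, but a few further iterations convert it into total variation. Put $d_m=\sup_B|\mu_m(B)-\eta(B)|$.

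**Lemma 4:** *If $\mu_m$ has finite energy and a density with respect to $\lambda$, then for all $j\ge0$,*
$$d_{m+j}\le2^{-j}+10M^2q_m^{1/5}.$$

**Proof:** The later distributions also have densities, and $q_m$ is nonincreasing. It therefore suffices to prove
$$d_{m+1}\le\tfrac12d_m+5M^2q_m^{1/5},\tag{5}$$
and we may suppose $0<q_m\le1$. Put $\xi=\mu_m-\eta$, which is carried by the regular points. Then $\xi P=\frac12\xi+\xi k$, so we must bound the variation norm of $\xi k$.

*Long moves.* Fix $t\in(0,1]$ and put $\delta=tr$. For measurable $\phi$ on $S$ with $|\phi|\le1$, define
$$F_\phi(x)=\int k(x,y)\,\chi(|y-x|/\delta)\,\phi(y)\,\sigma(dy),\qquad\chi(s)=\min\{1,(s-1)_+\}.$$
On $K$ we have $|F_\phi|\le1$. The $x$-gradient of $k\chi$ vanishes for $|y-x|<\delta$, and elsewhere is at most $(n+1)/(\omega|y-x|^n)$. By Lemma 2a),
$$|\nabla F_\phi|\le(n+1)\int_\delta^\infty ns^{-2}ds=\frac{n(n+1)}\delta.$$
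Now (3) and Lemma 2b) give
$$\Big|\int F_\phi\,d\xi\Big|\le q_mD\Big(\frac{2Dn(n+1)}{r\delta}+\frac nr\Big)\le\frac{3M^2q_m}t.\tag{6}$$

*Short moves.* At a regular point the mass removed by $\chi$ is $h=\frac12-F_1$. It is at most the probability that $0<\ell<2\delta$. We first estimate its mean under $\lambda$.

Fix $\theta$. The length of the chord parallel to $\theta$ is a concave function on the projection $K'$ of $K$ along $\theta$, and it is at least $2r$ at the origin. It is therefore at least $2\delta$ on $(1-t)K'$. The rest of $K'$ has volume at most $nt|K'|\le ntA/2$. Projection from $S$ has Jacobian $|\theta\cdot\nu|$, so
$$\int|\theta\cdot\nu|\,\mathbf 1\{0<\ell<2\delta\}\,d\lambda\le nt/2.$$
For uniform $\theta$, the event $|\theta\cdot\nu|\le\sqrt t$ has probability at most $\sqrt{nt}$. Splitting on this event gives
$$\int h\,d\lambda\le\sqrt{nt}+n\sqrt t/2\le2n\sqrt t.$$
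Since $h\le1$, Lemma 2c) and the Cauchy–Schwarz inequality give $\int h\,d\eta\le2Mt^{1/4}$. By (6) with $\phi=1$, the integral $\int h\,d\mu_m$ exceeds $\int h\,d\eta$ by at most $3M^2q_m/t$.

Combining the two kinds of move,
$$\Big|\int\phi\,d(\xi k)\Big|\le\Big|\int F_\phi\,d\xi\Big|+\int h\,d(\mu_m+\eta)\le\frac{6M^2q_m}t+4Mt^{1/4}.$$
With $t=q_m^{4/5}$ the right side is at most $10M^2q_m^{1/5}$, which proves (5). ∎

**Theorem 4:** *There is an absolute constant $c$ with the following property. For every convex body in $\mathbb R^n$, $n\ge3$, and every $\varepsilon\in(0,1)$, we have $d_m\le\varepsilon$ in each of these cases:*

a) *$\mu_0\le w\eta$ and $m\ge c\,\tau\log(Mw/\varepsilon)$;*

b) *$X_0$ is an interior point at distance $\rho$ from $S$, and*
$$m\ge c\,\frac{D^2}{r^2}\Big(n^2\log\frac M\varepsilon+n\log\frac D\rho\Big).$$

**Proof:** In case a), $U^{\mu_0}\le w/C$ on $K$, so $1+q_0^2\le w$. The claim follows from Theorem 3 and Lemma 4.

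In case b), $\mu_1$ has a density. The body $K$ contains $B(X_0,\rho)$ and lies in $B(X_0,D)$. Hence (1) gives $\|\mu_1\|^2\le\rho^{2-n}/((n-2)\omega)$, while $C\le(n-2)\omega D^{n-2}$. Thus
$$1+q_1^2\le(D/\rho)^{n-2}.\tag{7}$$
Applying Theorem 3 at once would lose a factor $n$. We show instead that large energies decay faster.

Put $\beta_m=\log(C\|\mu_m\|^2/M^4)$ and suppose that $\beta_m>0$. Write $\mu=\mu_m$ and $U=U^\mu$. By (4) with $t=0$, at least one of the following holds:
$$J(\mu)\ge\frac{n^2}{16M^2}\|\mu\|^2,\qquad\text{or}\qquad\|U\|_K^2\ge\frac{r^2}{4n^2}\|\mu\|^2.$$
Suppose the second holds. Lemma 2b) and $V/C\ge r^2/n^2$ give
$$\frac{V\|U\|_K^2}{(\int_KU)^2}\ge\frac{Vr^2\|\mu\|^2}{n^2D^4}\ge e^{\beta_m}.$$
Apply Jensen's inequality to $\log(1/U)$ under the probability density $U^2/\|U\|_K^2$, and then use (F4):
$$\|U\|_K^2\log\frac{V\|U\|_K^2}{(\int_KU)^2}\le\int_KU^2\log\frac{VU^2}{\|U\|_K^2}\le c_0D^2J(\mu).$$
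It follows that $J(\mu)\ge\beta_m\|\mu\|^2/(4c_0M^2)$.

By (1), $\|\mu P\|^2\le\|\mu\|^2-J(\mu)$. In either case, therefore,
$$\beta_{m+1}\le\beta_m-\frac{\min\{n^2,\beta_m\}}{4c_0M^2}.$$
By (7), $\beta_m$ falls to $n^2$ or less within $1+4c_0(D/r)^2\,n\log(D/\rho)$ iterations. It falls to $1$ or less within $1+8c_0M^2\log n$ more. At that point $q_m^2\le eM^4$. Theorem 3, with $\tau\le M^2$, and Lemma 4 complete the proof in a further $O(M^2\log(M/\varepsilon))$ iterations. ∎

Thus a start as close to the surface as $De^{-n}$ does not change the order of the bound.

Convergence also holds, without this rate, from every point of $K$. The chain eventually moves, and its new position has a density with respect to $\lambda$. That density can be approximated in $L^1$ by bounded ones, to which Theorems 1 and 4a) apply. Hence $\eta$ is the only stationary distribution, and the ergodic theorem holds from every start. By Theorem 2, for bounded measurable $F$,
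$$\frac{\sum_{i<m}\ell_i^2F(Y_i)}{\sum_{i<m}\ell_i^2}\longrightarrow\frac1V\int_KF\qquad\text{almost surely.}$$

The factor $n^2D^2/r^2$ in Theorem 4b) is needed when $n\ge4$. Let $K$ be the product of $[-R,R]$, $R\ge6$, with the unit ball of $\mathbb R^{n-1}$. Start on the axis at height $R/2$, so that $\rho=r=1$. Until its height leaves $(0,R)$, the chain agrees with the chain in the infinite cylinder.

In that cylinder the height increments are independent and symmetric. Represent a direction by a standard normal vector $(G_1,G')$, and let $G_2$ be the component of $G'$ along the inner normal. The first increment is $G_1/|G'|$, with variance $1/(n-3)$. The others are distributed as $2G_1(G_2)_+/|G'|^2$, with variance $2/((n-1)(n-3))$.

If $m\le(n-1)(n-3)R^2/64$, Kolmogorov's inequality shows that the height has left $(0,R)$ by time $m$ with probability at most $1/9+1/8<1/4$. By symmetry, $\eta$ gives the positive heights mass at most $1/2$. Hence $d_m>1/4$.

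For a numerical example, take Smith's test region, the unit cube in $\mathbb R^{10}$. Here $r=1/2$, $D=\sqrt{10}$ and $\kappa=1/\pi^2$, so $\tau<362$. From the center, (7) gives $q_1\le1600$. By Theorem 3, the energy distance is below $0.01$ after 4,400 iterations.
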